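# The Limit of Pivoting in Local Search for Universal Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahdian and Pál [9] obtained an $8+\epsilon$ approximation for metric universal facility location by a local search that reroutes demand through one *pivot*. Pandit, Garg, Khandekar and Kumar [11] added a second pivot and obtained $7+\epsilon$. We ask what $k$ pivots achieve, with operations priced as in these papers, and we find the limit as $k\to\infty$.

The two coefficients of the facility cost bound, $(3,3)$ in [11], can be brought arbitrarily close to any point of the curve $\beta=3\alpha-\sqrt{8\alpha(\alpha-1)}$, $1\le\alpha\le2$. No number of pivots goes below this curve. The locality gap is at least $5$ for every $k$ and tends to exactly $5$.

With scaled facility costs and a large constant $k$, the search is a $4.62$-approximation, in time polynomial in the input size and the total demand. The best published ratio is $5+\epsilon$, even for hard capacities [3, 4]. No choice of $k$ and of the scaling factor gives a gap below $4.28$.

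## 1 Problem Definitions

### 1.1 1-CFL

A set $F$ of $m$ facilities and a set of clients lie in a metric space with distances $c$. Several of them may share a point. Each client has an integer demand, which may be split, and $D$ is the total demand. In 1-CFL every facility has an opening cost and a hard capacity. We pay for the facilities that we open and for the distance travelled by each unit of demand.

### 1.2 Universal Facility Location Problem

In universal facility location (UniFL), facility $i$ charges $G_i(u_i)$ for serving an integer load $u_i$. The function $G_i$ is non-negative and non-decreasing, and may take the value $\infty$. Thus 1-CFL is a special case. A solution $S$ has facility cost $C_f(S)=\sum_iG_i(u_i)$, service cost $C_s(S)$, and total cost $C(S)=C_f(S)+C_s(S)$. We only consider solutions of finite cost.

The main step in analysing local search for these problems is an inequality
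$$C_f(S)\le A\,C_f(S^*)+B\,\big(C_s(S)+C_s(S^*)\big)\tag{1}$$
between a local optimum $S$ and any solution $S^*$. Call $(A,B)$ *valid for $k$* if (1) holds whenever $S$ has no improving operation with $k$ pivots. These operations are defined in Section 2.

Pál, Tardos and Wexler [10] introduced this approach for 1-CFL, and Mahdian and Pál [9] extended it to UniFL. Pandit et al. [11] proved that $(3,3)$ is valid for two pivots; see also [8]. Vygen [12] pivoted on forests and obtained the ratio $6.702$. Zhang, Chen and Ye [13] for 1-CFL, and Angel, Thang and Regnault [1] for UniFL, reached the pair $(3,2)$. This gives a gap of $6$, or $5.83$ after scaling.

Bansal, Garg and Gupta [3, 4] obtained $5+\epsilon$ by letting an operation also spend its leftover capacity on reassignments. Friggstad and Wu [7] recently obtained $3+\epsilon$ for 1-CFL with equal opening costs.

We determine how far the step from one pivot to two can be continued. Put
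$$\beta(\alpha)=3\alpha-\sqrt{8\alpha(\alpha-1)}\qquad(1\le\alpha\le2).$$
This function decreases from $\beta(1)=3$ to $\beta(2)=2$. Theorem 3.12 shows that its graph is the exact boundary of the pairs that are valid for some $k$. Theorem 3.13 shows that the locality gap tends to $5$. Theorem 3.14 gives the $4.62$-approximation and the lower bound of $4.28$.

Our upper bounds need a very large constant $k$. We do not determine the gap for $k=2$, or the exact limit under the best scaling. Our lower bounds concern pivot operations, and not the differently priced operations of [3, 4].

## 2 Algorithm

**The operations.** Fix an integer $k\ge1$ and a scaling factor $\lambda>0$, as in [5]. The search decreases $\Phi=\lambda C_f+C_s$ by two operations.

- `add`$(t,\delta)$: Raise the capacity allocated at $t$ by $\delta\ge0$ and reassign all demand optimally. The cost of the operation is the resulting change in $\Phi$.

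- `Pivot`$_k(p_1,\dots,p_k,\Delta^1,\dots,\Delta^k)$: Each $p_l$ is a facility, and each $\Delta^l\in\mathbb Z^F$ has sum zero. Facility $i$ sends $|\Delta^l_i|$ units to $p_l$ if $\Delta^l_i<0$, and otherwise receives $\Delta^l_i$ units from $p_l$. The new loads must be non-negative. The cost of the operation is the estimate
$$\lambda\sum_i\Big(G_i\big(u_i+\textstyle\sum_l\Delta^l_i\big)-G_i(u_i)\Big)+\displaystyle\sum_{l,i}c_{p_li}\,|\Delta^l_i| .$$
By the triangle inequality, this is at least the true change in $\Phi$.

For $k=1,2$ these are the `Single_Pivot` and `Double_Pivot` operations of [11]. After each operation we lower the allocations to the loads. A solution is *locally optimal* if no operation has negative cost. Let $\mathrm{gap}(k,\lambda)$ be the supremum, over instances and local optima $S$, of the ratio of $C(S)$ to the optimum.

**Implementation.** An `add` is evaluated by a minimum cost flow. Our upper bounds use only pivot operations that ship at most $D$ units, and the table of [11] extends directly to these. Enumerate the pivots and scan the facilities. For each prefix of facilities and each vector of partial sums of $\Delta^1,\dots,\Delta^k$ in $[-D,D]^k$, store the least cost. This takes $(mD)^{O(k)}$ steps.

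For a small constant $\kappa>0$, the algorithm accepts an operation only if its cost is below $-\kappa\Phi/m$. On rational data it then stops after polynomially many operations.

## 3 Analysis

Let $S$ be a solution with loads $u_i$, and suppose that every operation searched has cost at least $-\tau$. For a local optimum, $\tau=0$. Let $S^*$ be any solution, with loads $u_i^*$. Call $i$ a *source* if $u_i>u_i^*$ and a *sink* if $u_i<u_i^*$. Put
$$\rho_i=|u_i-u_i^*|,\qquad \gamma_i=|G_i(u_i)-G_i(u_i^*)|.$$
The first two lemmas are known [9, 11]. Both come from decomposing the difference of the two assignments into cycles and source-to-sink paths.

**Lemma 3.1** $C_s(S)\le\lambda C_f(S^*)+C_s(S^*)+(m+1)\tau$.

*Proof.* The operation `add`$(t,\rho_t)$ can switch all paths that end at the sink $t$. An `add` with $\delta=0$ can switch all cycles. Sum the resulting inequalities. ∎

**The Exchange Graph.** Consider shipping $\rho_s$ units out of every source $s$, with at most $\rho_t$ units entering each sink $t$.

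**Lemma 3.2** *There is such a shipment $y$ whose support is a forest and whose cost $\sum_ec_ey_e$ is at most $C_s(S)+C_s(S^*)$.*

*Proof.* Shortcut each path to a single edge. Then cancel cycles in the direction that does not increase the cost. ∎

A *move* closes some sources and opens some sinks. It routes the supply $\rho_s$ of every closed source along walks in the forest to opened sinks, with at most $\rho_t$ units ending at $t$. It also names at most $k$ pivots, which must meet every walk. The *traffic* on an edge is the amount that crosses it, counted in both directions.

**Lemma 3.3** *Every move satisfies*
$$\lambda\sum_{s\text{ closed}}\gamma_s\le\lambda\sum_{t\text{ opened}}\gamma_t+\sum_ec_e\cdot\mathrm{traffic}(e)+\tau .$$

*Proof.* A walk from $s$ to $t$ has length at least $\min_p(c_{sp}+c_{pt})$, where $p$ ranges over the pivots. The transportation problem from the closed sources to the opened sinks, with these costs, has an integral optimum. That optimum is a `Pivot`$_k$ operation. It saves $\gamma_s$ at each closed source and pays at most $\gamma_t$ at each opened sink. ∎

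We will construct a weighted family of moves. It closes each source about once, opens each sink at most about $\alpha$ times, and puts traffic at most about $\beta(\alpha)y_e$ on each edge.

The idea is as follows. Root the trees at sinks. A source can send its whole supply to its parent, which overloads the edge above it. It can instead fill its own children and place the rest with the children of a sibling, as in [10, 11], which opens those children more often. The curve $\beta(\alpha)$ is the best mixture of these two options.

A sink is wanted both by its parent and by its children. We relieve it by sometimes sending its children's demand to a sibling. Such exchanges can be averaged when there are many siblings. The few largest siblings cannot be averaged, and the extra pivots are spent on them.

**Preparing the forest.** Fix an integer $h\ge2$ and put
$$\varepsilon=h^{-2},\qquad K=\varepsilon^{-7},\qquad H=2h .$$
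Let $1+2\varepsilon\le\alpha\le2$ and $\beta=\beta(\alpha)$. Direct expansion gives
$$\beta-1=\big(\sqrt{2\alpha}-\sqrt{\alpha-1}\big)^2,\qquad(\alpha+\beta)^2=8\alpha(\beta-1).\tag{2}$$

Root every tree at a sink. Choose $j\in\{0,\dots,h-1\}$ uniformly and delete the sources at depth $2j+1$ modulo $2h$. This is Baker's shifting [2], which is also applied to exchange forests in [7]. Each source is deleted with probability $1/h$. The remaining trees are rooted at sinks and have height at most $H$.

In these trees, let $y_v$ be the flow on the edge above a vertex $v$, with $y_v=0$ at a root. Let $z_v$ be the total flow on the edges to its children. A source has supply exactly $y_v+z_v$, and a sink has room for at least $y_v+z_v$.

**Parameters.** We define numbers at the vertices from the leaves upwards. Along the way, each non-root vertex is declared *major* or *minor*.

*Sinks.* For a non-root sink $t$, let $w_t=0$ if $z_t<\varepsilon y_t$, and $w_t=\min(z_t/y_t,1/\varepsilon)$ otherwise. Put
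$$V_t=\max(1,\alpha-2w_t),\qquad q_t=\frac{V_t}{1+w_t}-(\alpha-1)-\varepsilon ,$$
and replace $q_t$ by $0$ if it is less than $\varepsilon$. Informally, the parent of $t$ may place $V_ty_t$ units at $t$ over all moves, and $t$ passes on its children's demand with weight $q_t$.

*Sources.* Let $s$ be a source whose children $t$ have already been classified. Put
$$\theta_s=\min\Big(1,\frac{\sum_tV_ty_t}{y_s+z_s}\Big),\qquad g_s=\Big(y_s+z_s-\sum_t\mu_ty_t\Big)^+,$$
where
$$\mu_t=\min\Big(\frac{V_t}{\theta_s},1+w_t\Big),\qquad \mu_t'=\frac{V_t-\theta_s\mu_t}{\alpha-\theta_s}.$$
Informally, with weight $\theta_s$ the source places up to $\mu_ty_t$ units at each child and has $g_s$ units left over.

*Classification.* Each non-root vertex $i$ has a *borrowing weight* $a_i$, a *lending weight* $b_i$ and a *volume* $\nu_i$:
$$(a_t,b_t,\nu_t)=(q_t,\,1-q_t,\,q_tz_t),\qquad(a_s,b_s,\nu_s)=(\theta_s,\,\alpha-\theta_s,\,\theta_sg_s).$$
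The children of a vertex $v$ are classified in three steps.

1. If $v$ is a sink, its *guards* are its $K$ children with the largest $y$. If $v$ is a source, they are the $K$ children with the largest $y$ among those with $w_t>0$. If there are fewer than $K$ candidates, all of them are guards.

2. Sort the other children that have $a_i\ge\varepsilon$ by non-increasing volume. Cut them into blocks $L_1,L_2,\dots$ of size $K$, of which the last may be smaller.

3. Choose $J_v\in\{1,\dots,1/\varepsilon\}$ uniformly and independently. The guards and the members of blocks before $L_{J_v}$ are major. All other children are minor. The members of $L_{J_v}$ are also called *unlucky*.

A vertex has at most $K/\varepsilon$ major children. When a sink becomes major, we reset $w_t=0$ and $V_t=\alpha$. When a source becomes major, we reset $\theta_s=1$ and recompute $\mu,\mu',g_s,b_s$. Neither reset changes the classification further down.

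For every source and each of its children we have
$$1\le\mu_t\le1+w_t,\qquad0\le\mu_t'\le1,\qquad\theta_s\mu_t+(\alpha-\theta_s)\mu_t'=V_t,\qquad g_s\le y_s.\tag{3}$$
Moreover $\mu_t=\mu_t'=1$ whenever $w_t=0$.

**Lemma 3.4** *Every minor sink satisfies $\varepsilon\le b_t\le1$, $\ \nu_t/b_t\le y_t$, and*
$$\frac{V_t}{1+w_t}+b_t\le\alpha+2\varepsilon,\qquad V_ty_t+2\nu_t\le(\beta+2\varepsilon)y_t .$$

*Proof.* We drop subscripts. The bounds on $b$ and on $V/(1+w)+b$ follow from the definition of $q$ and from $V\le\alpha$. If $q=0$, the other two claims follow from $\nu=0$ and $V\le\alpha\le\beta$.

Suppose $q>0$. Then $w<1/\varepsilon$, so $z\le(w+\varepsilon)y$. Since $V-(\alpha-1)(1+w)\le1$, we have
$$q\le\frac1{1+w}-\varepsilon\le\frac1{1+w+\varepsilon}.$$
Hence $qz\le(1-q)y$, which is the bound on $\nu/b$.

It remains to show that $V+2qw\le\beta$. If $V=\alpha-2w$, the left side is at most $\alpha$. If $V=1$, the AM–GM inequality and (2) give
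$$qw\le\frac w{1+w}-(\alpha-1)w\le\big(1-\sqrt{\alpha-1}\big)^2\le\Big(\sqrt\alpha-\sqrt{\tfrac{\alpha-1}2}\Big)^2=\frac{\beta-1}2 .\qquad∎$$

**Lemma 3.5** *Every minor source satisfies $\varepsilon\le b_s\le2$, $\ \nu_s/b_s\le\sum_t\mu_t'y_t$, $\ (1-\theta_s)(y_s+z_s)\le y_s$, and*
$$(1-\theta_s)(y_s+z_s)+2\nu_s\le\beta y_s .$$

*Proof.* We drop the subscript $s$. The bounds on $b$ are clear. The bound on $\nu/b$ follows from (3) and $\theta(y+z)\le\sum_tV_ty_t$. If $\theta<1$, this last inequality is an equality, so
$$(1-\theta)(y+z)=y+\sum_t(1-V_t)y_t\le y .$$
The final claim is now clear if $\nu=0$. It is also clear if $\theta=1$, because $2g\le2y\le\beta y$.

In the remaining case $\nu=\sum_t(V_t-\theta\mu_t)y_t$ and $\theta y=\sum_t(V_t-\theta)y_t$. The left side of the final claim therefore equals $y+\sum_t(1+V_t-2\theta\mu_t)y_t$. It suffices to prove, for each child, that
$$1+V_t-2\theta\mu_t\le(\beta-1)\,\frac{V_t-\theta}{\theta}.\tag{4}$$

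If $\mu_t=V_t/\theta$, the left side of (4) is at most zero and the right side is non-negative. Otherwise, writing $V=V_t$ and $w=w_t$, inequality (4) reads
$$V+\beta\le2\theta(1+w)+(\beta-1)V/\theta .$$
By AM–GM, this holds if $(V+\beta)^2/V\le8(1+w)(\beta-1)$. Using (2), $0\le\alpha-V\le2w$ and $\beta\le3$, we get
$$\frac{(V+\beta)^2}V=8(\beta-1)+(\alpha-V)\Big(\frac{\beta^2}{\alpha V}-1\Big)\le8(\beta-1)+2w(\beta^2-1)\le8(1+w)(\beta-1).\qquad∎$$

**Bundles and bins.** Moves are assembled from two random objects, defined by mutual recursion. Every use of one of them is a fresh independent copy.

A *bundle* of a sink $t$ closes some sources below $t$ and brings at most $z_t$ units to $t$. Its children are treated independently.

- A major child $s$ is taken with probability $1-\varepsilon$. It is closed, sends $g_s$ units to $t$, and places the rest of its supply in a $\mu$-bin of $s$.
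- A minor child $s$ with $1-\theta_s\ge\varepsilon$ is taken with probability $(1-\varepsilon)(1-\theta_s)$. It is closed and sends its whole supply to $t$. The other minor children are not taken.

If more than $z_t$ units would arrive, the bundle *fails*, and we put back all minor children. By (3), the major children alone bring at most $z_t$ units.

For $\pi\in\{\mu,\mu'\}$, a *$\pi$-bin* of a source $s$ opens some children of $s$ and reserves room in them for at least $\sum_t\pi_ty_t$ units. The children are again treated independently.

- A major child $t$ is opened. With probability $1/\alpha$ it receives a bundle of $t$ and reserves $y_t$. Otherwise it reserves $y_t+\min(z_t,\varepsilon y_t)$.
- A minor child with $w_t=0$ is opened and reserves $y_t$.
- A minor child with $w_t>0$ is opened with probability $\min\big(1,\frac{\pi_t+\varepsilon}{1+w_t}\big)$, and in that case reserves $(1+w_t)y_t$.

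If too little room is reserved, the bin *fails*. We then open every minor child and reserve $\pi_ty_t$ there instead. This is enough, because $\pi_t=1$ for major children.

**The family of moves.** A vertex can act in the following ways.

- A sink $t$ *lends* by being opened, receiving a bundle, and offering room for $\nu_t/b_t$ further units.
- A source $s$ *lends* by building a $\mu'$-bin and offering room for $\nu_s/b_s$ units in it. It is not closed.
- A sink $t$ *borrows* by collecting a bundle and passing it on. It is not opened, and it requests room for $z_t=\nu_t/a_t$ units.
- A source $s$ *borrows* by being closed and using a $\mu$-bin. It requests room for the remaining $g_s=\nu_s/a_s$ units.

By Lemmas 3.4 and 3.5, a minor vertex has the room that it offers. The family consists of the following random moves. A random move of weight $W$ stands for all of its outcomes, each with $W$ times its probability.

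1. With weight $1$, each root is opened and receives a bundle.

2. For each vertex $v$ and each non-empty block $L_j$ at $v$ with $j\ge J_v$, there is a *trade* of weight $2$. Independently, each $i\in L_j$ lends with probability $b_i/2$, and each $i\in L_{j+1}$ borrows with probability $(1-\varepsilon)a_i/2$. The borrowers' demand is routed through $v$ to the room offered. If the requests exceed the offers, the trade *fails* and all borrowers are dropped.

3. Each major source $i$, and each minor vertex $i$ in no block, forms a move of weight $b_i$ in which it acts as a lender but offers nothing.

Serving each block from the preceding block resembles linear grouping in bin packing [6]. The total weight of the family is at most $2m$.

**Lemma 3.6** *A bundle, a bin or a trade fails with probability at most $\varepsilon$.*

*Proof.* We use one estimate three times. Let $Z_i$ be independent, with $Z_i$ confined to an interval of length $2\sigma_i/\varepsilon$. Suppose that
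$$0<\sigma_i\le\sigma,\qquad\Sigma:=\sum_i\sigma_i\ge K\sigma,\qquad\mathbb E\sum_iZ_i\ge\varepsilon^2\Sigma .$$
The variance of $\sum_i Z_i$ is at most $\sigma\Sigma/\varepsilon^2$. By Chebyshev's inequality,
$$\Pr\Big[\sum_iZ_i<0\Big]\le\frac{\sigma}{\varepsilon^6\Sigma}\le\varepsilon .$$
In each case below, failure implies $\sum_iZ_i<0$.

*Bundles.* Failure requires a minor child, so there are $K$ guards. Let $\sigma$ be the least $y$ among them. For a guard, take $\sigma_i=\sigma$, and let $Z_i$ be $\sigma$ if the guard is not taken and $0$ otherwise. For a minor child $s$ with $1-\theta_s\ge\varepsilon$, take $\sigma_s=y_s$, and let $Z_s$ be $y_s$ minus the amount that it sends. Lemma 3.5 gives $\mathbb EZ_s\ge\varepsilon y_s$ and $y_s+z_s\le y_s/\varepsilon$.

*Bins.* Failure requires a minor child with $w_t>0$, so there are $K$ guards. Each guard has $z_t\ge\varepsilon y_t$. Let $\sigma$ be the least $y$ among them. For a guard, take $\sigma_i=\sigma$, and let $Z_i$ be $\varepsilon\sigma$ if it receives no bundle and $0$ otherwise. Its mean is at least $\varepsilon^2\sigma$, since $1-1/\alpha\ge\varepsilon$.

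For a minor child opened with probability less than $1$, take $\sigma_t=y_t$, and let $Z_t$ be its reservation minus $\pi_ty_t$. Its mean is $\varepsilon y_t$, and $(1+w_t)y_t\le2y_t/\varepsilon$. Every other child reserves at least $\pi_ty_t$.

*Trades.* Failure requires $L_{j+1}\ne\emptyset$, so $|L_j|=K$. Take $\sigma_i=\sigma=1$ and
$$Z_i=\frac{\mathbf 1[i\text{ lends}]}{b_i}\quad(i\in L_j),\qquad Z_i=-\frac{\mathbf 1[i\text{ borrows}]}{a_i}\quad(i\in L_{j+1}).$$
Every volume in $L_j$ is at least every volume in $L_{j+1}$, so failure does imply a negative sum. The mean of the sum is at least $\varepsilon K/2\ge\varepsilon^2\cdot2K$. ∎

**Lemma 3.7** *If $k\ge(2K/\varepsilon)^{H+2}$, every outcome in the family is a move.*

*Proof.* The lenders and borrowers in a trade are distinct siblings, and a bundle or bin acts only below its own vertex. So no source is closed twice and no sink is opened twice. By construction, an opened sink receives at most $y_t+z_t$ units.

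Take as pivots all vertices whose bundle or bin occurs. A closed source either uses its own bin or belongs to a bundle of its parent. In both cases all its walks meet a pivot. There are at most $2K$ topmost pivots, and every other pivot is a major child of a pivot. The count follows because the height is at most $H$. ∎

Each failure test depends only on the coins tossed at its own level. So a bundle or bin that occurs in a move has exactly the distribution described above.

For now, fix the deleted sources and all the $J_v$. Let $W_t$ be the total weight with which a bundle of the sink $t$ occurs. Let $W_s$ be the total weight with which a $\mu$-bin of the source $s$ occurs. A $\mu'$-bin of $s$ occurs with weight exactly $\alpha-\theta_s$. Define the *deficit* of $t$ as $1-W_t$ and that of $s$ as $\theta_s-W_s$.

**Lemma 3.8** *All deficits are non-negative. Averaged over the deletion and the $J_v$, every source is closed with weight at least $1-O(1/h)$.*

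*Proof.* A root has deficit $0$. A minor vertex lends with weight exactly $b_i$ and borrows with weight at most $a_i$, so its deficit is non-negative. If it is not unlucky, it borrows with weight at least $a_i-3\varepsilon$. This follows from Lemma 3.6 if it lies in a block, and from $a_i<\varepsilon$ otherwise. Its deficit is then at most $3\varepsilon$.

For a major source $s$ with parent $t$, and for a major sink $t$ with parent $s$, we have respectively
$$W_s=(1-\varepsilon)W_t,\qquad W_t=\frac{W_s+\alpha-\theta_s}{\alpha}.$$
So the deficit of a major vertex is non-negative and exceeds that of its parent by at most $\varepsilon$.

Let $s$ be a source with no unlucky vertex on its path to the root, including $s$ itself. All deficits on that path are at most $(H+3)\varepsilon$. If $s$ is major, it is closed with weight $W_s\ge1-(H+3)\varepsilon$. If $s$ is minor with parent $t$, Lemma 3.6 shows that it is closed with weight at least
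$$W_s+W_t(1-\theta_s-2\varepsilon)\ge1-(H+8)\varepsilon .$$

The blocks at $v$ do not depend on $J_v$, so each vertex is unlucky with probability at most $\varepsilon$. Hence a source is deleted, or has an unlucky vertex on its path, with probability at most $1/h+H\varepsilon=3/h$. ∎

**Lemma 3.9** *Every sink is opened with weight at most $\alpha+6\varepsilon$. Every edge $e$ carries weighted traffic at most $(\beta+6\varepsilon)y_e$.*

*Proof.* A root is opened with weight $1$. The two kinds of bins of a source $s$ have weights at most $\theta_s$ and $\alpha-\theta_s$. So a major sink is opened with weight at most $\alpha$.

A $\pi$-bin opens a minor child $t$ with probability at most $\pi_t/(1+w_t)+2\varepsilon$, including failures. By (3), bins open $t$ with weight at most $V_t/(1+w_t)+4\varepsilon$. Lending adds $b_t$, and Lemma 3.4 gives the first claim.

Consider the edge above a sink $t$. The expected reservation at $t$ in a $\pi$-bin is at most $(\pi_t+\varepsilon+\varepsilon\pi_t)y_t$. By (3), bins put traffic at most $(V_t+4\varepsilon)y_t$ on this edge. If $t$ is major, there is no other traffic. If $t$ is minor, borrowing and lending each add at most $\nu_t$, and Lemma 3.4 applies.

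Consider the edge above a source $s$. If $s$ is major, the edge is used only by bundles of its parent, which have weight at most $1$ and send $g_s\le y_s$ units across it. If $s$ is minor, those bundles contribute at most $(1-\theta_s)(y_s+z_s)$. Borrowing and lending each add at most $\nu_s$, and Lemma 3.5 applies. ∎

**Lemma 3.10** *There is a sequence $\eta_k=O(\log\log k/\log k)$ such that, for all large $k$ and all $\alpha\in[1,2]$,*
$$C_f(S)\le(\alpha+\eta_k)\,C_f(S^*)+\frac{\beta(\alpha)+\eta_k}{\lambda}\big(C_s(S)+C_s(S^*)\big)+O(m\tau/\lambda).$$

*Proof.* Take the largest $h$ with $(2h^{16})^{2h+2}\le k$. Then Lemma 3.7 applies and $1/h=O(\log\log k/\log k)$. Replace $\alpha$ by $\max(\alpha,1+2\varepsilon)$, which does not increase $\beta(\alpha)$.

Sum Lemma 3.3 over the weighted family, and average over the deletion and the $J_v$. Lemmas 3.8 and 3.9 give
$$\big(1-O(1/h)\big)\,\lambda\sum_s\gamma_s\le(\alpha+6\varepsilon)\,\lambda\sum_t\gamma_t+(\beta+6\varepsilon)\sum_ec_ey_e+2m\tau .$$
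Let $G_0=\sum_iG_i(\min(u_i,u_i^*))\ge0$. Then $C_f(S)=G_0+\sum_s\gamma_s$ and $C_f(S^*)=G_0+\sum_t\gamma_t$. Since $\alpha\ge1$, the claim follows from Lemma 3.2. ∎

**Tight examples.** The lower bounds are instances of 1-CFL on a star with $N$ legs, where $N$ is large. We list opening costs after multiplication by $\lambda$. To make the demands integral, multiply all demands, capacities and opening costs by a common denominator.

Fix rationals $r\ge1$ and $\ell\in[0,\varphi/2]$, where $\varphi=(r-1)/(r+1)$. Leg $i$ contains:

- a facility $s_i$ at distance $1$ from the hub, with capacity $1+r$ and cost $1+r$;
- a facility $t_i$ at distance $\ell$ beyond $s_i$, with capacity $r$ and cost $(\varphi-\ell)r$;
- $r$ units of demand located at $t_i$.

We complete the instance in one of two ways.

- *Type I.* Each leg has one more unit of demand, midway between the hub and $s_i$. At the hub is a facility $t_0$ with capacity $N$ and cost $k(1+r)$.
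- *Type II.* Let $Q=N(1+r)$. The hub has $Q+N$ units of demand. It also has a facility $t_0$ with capacity $Q+N$ and cost $N$, and a facility $s_0$ with capacity $Q$ and cost $N-k(1+r)$.

The solution $S$ fills all the $s$-facilities. Each $s_i$ with $i\ge1$ serves the demand at $t_i$ and one more unit, taken from its own midpoint or from the hub. The solution $S^*$ opens the $t$-facilities. There $t_i$ serves the demand at $t_i$, and $t_0$ serves the rest.

**Lemma 3.11** *In both types, $S$ is locally optimal for the given $k$ and $\lambda$.*

*Proof.* The assignment in $S$ is optimal for its facilities. In type I every unit uses a nearest open facility. In type II at least $N$ units must leave the hub unless $t_0$ is open. Adding $t_i$ with $i\ge1$ saves at most $\ell r\le(\varphi-\ell)r$. Adding $t_0$ saves nothing in type I and at most $N$ in type II. So no `add` improves $S$.

A pivot operation defines a flow in which every arc has a pivot at one end. The $s$-facilities cannot grow and the $t$-facilities cannot shrink. So the flow decomposes into cycles and paths from $s$-facilities to $t$-facilities. Opening costs are saved only at $s$-facilities that are emptied.

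Call leg $i$ *marked* if $s_i$ or $t_i$ is a pivot. At most $k$ legs are marked. If $s_i$ is emptied on an unmarked leg, each of its $1+r$ units travels at least distance $1$ to reach a pivot. This cancels the saving.

If $t_0$ is opened, its cost covers the savings on all marked legs and at $s_0$. Suppose that it is not opened. Then $s_0$ cannot be emptied, because $Q>Nr$. Charge each unit that ends at some $t_j$ a share $\varphi-\ell$ of that facility's cost. Every unit leaving an emptied $s_i$ travels at least $\ell$. At least one unit must go to another leg, and travels $2$ more. The units of $s_i$ thus pay at least $(1+r)\varphi+2=1+r$, which cancels the saving. ∎

We can now state the results.

**Theorem 3.12** *For all large $k$ and all $\alpha\in[1,2]$, the pair $(\alpha+\eta_k,\ \beta(\alpha)+\eta_k)$ is valid for $k$. Conversely, if $(A,B)$ is valid for some $k$, even just on instances of 1-CFL, then*
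$$A\ge1+\frac1k\qquad\text{and}\qquad B\ge\beta\big(\min(A,2)\big).$$

*Proof.* The first statement is Lemma 3.10 with $\lambda=1$ and $\tau=0$. Its proof uses only pivot operations.

For the bound on $A$, take type I with $\ell=0$, $\lambda=1$ and different opening costs. Every $t$-facility costs $M$, and every $s_i$ costs $(1+1/k)M$. Let $r\ge\max(N,2M)$. As before, emptying $s_i$ on an unmarked leg gains nothing. Emptying $j$ facilities on marked legs, where $1\le j\le k$, moves $j(r+1)$ units. It therefore opens at least $j+1$ facilities, and $(j+1)M\ge j(1+1/k)M$. So no pivot operation improves $S$, and (1) gives
$$(1+1/k)MN\le AM(N+1)+BN .$$
Letting $M,N\to\infty$ shows that $A\ge1+1/k$.

For the bound on $B$, take type I with its original costs, $\ell=0$ and $\lambda=1$. Then
$$C_f(S)=N(1+r),\qquad C_f(S^*)=N\varphi r+k(1+r),\qquad C_s(S)=C_s(S^*)=N/2 .$$
As $N\to\infty$, inequality (1) gives $1+r\le A\varphi r+B$. With $x=1+r$, this says that
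$$B\ge3A-(A-1)x-\frac{2A}x\qquad\text{for all rational }x\ge2 .$$
Taking $x=2$ gives $B\ge2$. If $A\le2$, let $x$ tend to $\sqrt{2A/(A-1)}\ge2$ to obtain $B\ge\beta(A)$. ∎

Thus the closure of the set of pairs valid for some $k$ is exactly
$$\{(A,B):A\ge1,\ B\ge\beta(\min(A,2))\}.$$
It contains $(2,2)$ and $(1,3)$, each of which improves on $(3,3)$. The bound $A\ge1+1/k$ shows that no fixed number of pivots attains the whole curve.

Combining Lemmas 3.1 and 3.10 gives, for every $\alpha\in[1,2]$ and fixed $\lambda$,
$$C(S)\le\big(\alpha+\beta(\alpha)+\lambda+2\eta_k\big)C_f(S^*)+\Big(1+\frac{2\beta(\alpha)+2\eta_k}\lambda\Big)C_s(S^*)+O(m\tau).\tag{5}$$

**Theorem 3.13** *For UniFL and for 1-CFL, $\mathrm{gap}(k,1)\ge5$ for every $k$, and*
$$\mathrm{gap}(k,1)\le5+O\Big(\frac{\log\log k}{\log k}\Big)\qquad\text{as }k\to\infty .$$
*More generally, $\lim_{k\to\infty}\mathrm{gap}(k,\lambda)=1+4/\lambda$ for every $0<\lambda\le1$.*

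*Proof.* For the upper bounds, use (5) with $\alpha=2$ and $\tau=0$, and note that $4+\lambda\le1+4/\lambda$ when $\lambda\le1$. For the lower bounds, use type I with $r=1$. There $C(S)=2N/\lambda+N/2$ and $C(S^*)=2k/\lambda+N/2$. Let $N\to\infty$. ∎

**Theorem 3.14** *For $\lambda=1.19$ and a sufficiently large constant $k$, the algorithm is a deterministic $4.62$-approximation for UniFL, and hence for 1-CFL. Its running time is polynomial in the input size and in $D$. On the other hand, $\mathrm{gap}(k,\lambda)>4.28$ for all $k$ and $\lambda$, even for 1-CFL.*

*Proof.* Take $\alpha=9/7$, for which $\beta(\alpha)=15/7$. Apart from the terms in $\eta_k$, the two coefficients in (5) are
$$\frac{24}7+1.19<4.619\qquad\text{and}\qquad1+\frac{30}{7\cdot1.19}<4.602 .$$
When the algorithm stops we may take $\tau=\kappa\Phi/m$, so the last term of (5) is $O(\kappa)\,C(S)$. Choose $k$ large and $\kappa$ small.

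For the lower bound take $r=7/5$ and $\ell=1/12$, so that $\varphi=1/6$ and $\ell r=(\varphi-\ell)r=7/60$. As $N\to\infty$, the ratios $C(S)/C(S^*)$ in types I and II tend respectively to
$$\frac{\frac{12}{5\lambda}+\frac{37}{60}}{\frac7{60\lambda}+\frac12}=\frac{144+37\lambda}{7+30\lambda}\qquad\text{and}\qquad\frac{\frac{17}{5\lambda}+\frac{67}{60}}{\frac{67}{60\lambda}}=\lambda+\frac{204}{67}.$$
The first exceeds $4.28$ for $\lambda\le1.24$, and the second exceeds $4.28$ for $\lambda\ge1.24$. ∎
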